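\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{booktabs}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Koz}{\mathsf{Koz}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\step}{\mathsf{step}}
\newcommand{\dual}{\mathord{\sim}}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Lv}{\mathcal L}
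\newcommand{\Var}{\mathcal V}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{Induction Invariants in Kozen's Axiomatisation:\\ Formulas of Depth Two Need Unbounded Alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that the completeness of Kozen's axiomatisation of the modal $\mu$-calculus is not inherited by any level $n\ge2$ of the alternation hierarchy. For every such $n$, some valid $\Pi_2$ formula has a derivation of alternation depth at most $n+1$, but none whose induction invariants all have depth at most $n$.
More generally, we associate with every formula $\varphi$ a valid $\Pi_2$ formula $\theta_\varphi$ with four bound variables. Let $\F$ be a class of formulas that contains the four-variable formulas of depth at most two and has certain syntactic closure properties, including closure under substitution. Then $\theta_\varphi$ is derivable within $\F$ if $\F$ contains $\varphi$, and only if $\F$ can express $\varphi$.
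The proof uses a non-standard model to obtain Craig interpolants from induction invariants.
The class $\Pi_2$ is optimal: every valid $\Sigma_2$ formula can be derived without increasing its alternation depth.
\end{abstract}

\noindent\textbf{Keywords:} modal $\mu$-calculus, Kozen's axiomatisation, Park induction, alternation hierarchy, Craig interpolation, incompleteness.

\section{Introduction}

\subsection{Background}

Kozen's system $\Koz$~\cite{Kozen83} adds two principles to the modal logic $\mathsf K$:
\[
\varphi(\mu x.\varphi(x))\to\mu x.\varphi(x)\quad(\mathrm{Prefix}),
\qquad
\frac{\varphi(\chi)\to\chi}{\mu x.\varphi(x)\to\chi}\quad(\mathrm{Ind}).
\]
We call $\chi$ the \emph{invariant} of the inference. Walukiewicz~\cite{Walukiewicz00} proved $\Koz$ complete. The invariants in his proof include formulas in disjunctive normal form~\cite{JaninWalukiewicz95}. They are obtained by determinising a word automaton, and their alternation depth can be much larger than that of the formula being proved. Tableau refutations~\cite{NiwinskiWalukiewicz96} and cyclic proofs with names~\cite{Jungteerapanich09,Stirling14}, in contrast, use only the closure of the given formula.

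Tamura's reconstruction~\cite{Tamura26} isolates the step at which these invariants enter, and discusses two open questions. Can completeness be proved without the normal form? And does the interpretation of resets by recorded contexts, which turns thin refutations into derivations, extend to refutations with conjunctive branching? Both lead to a precise problem: how complex must the invariants in a derivation of a given formula be?

We show that their alternation depth cannot be bounded, even for formulas of depth two. In fact every property definable in the $\mu$-calculus is needed in the proof of some valid $\Pi_2$ formula.

\subsection{The reduction to interpolation}

A \emph{fragment} is a class of formulas that contains the fixpoint-free formulas and is closed under negation, subformulas, substitution, and the deletion and insertion of side formulas (Definition~\ref{def:fragment}). Examples are the class $\Lv_n$ of formulas of alternation depth at most $n$ and the class $\Var_k$ of formulas with at most $k$ bound variables. Put $\F_0:=\Lv_2\cap\Var_4$. A \emph{separator} of $\alpha$ and $\beta$ is a Craig interpolant for the implication from $\alpha$ to the negation of $\beta$.

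For jointly unsatisfiable $\alpha,\beta$ we define, by one simultaneous least fixpoint, a pair of sets $\tau_0,\tau_1$. The formula $\theta(\alpha,\beta)$ says that they are disjoint. The argument has four parts.
\begin{enumerate}[(a)]
\item $\theta(\alpha,\beta)$ is valid (Lemma~\ref{lem:valid}).
\item A fragment $\F\supseteq\F_0$ that contains $\theta(\alpha,\beta)$ derives it if it derives both implications for some separator (Lemma~\ref{lem:upper}).
\item For every $\varphi$ there are $\Sigma_2$ formulas $G_\varphi$ and $G_{\dual\varphi}$ whose only separator, up to equivalence, is $\varphi$. Both implications are derivable in every fragment $\F\supseteq\F_0$ containing $\varphi$ (Lemma~\ref{lem:strategy}).
\item A fragment that contains $\theta(\alpha,\beta)$ and the invariants of one of its derivations contains a separator (Theorem~\ref{thm:extraction}).
\end{enumerate}
Claim~(d) is the main step. The validity of $\theta(\alpha,\beta)$ follows by a short induction on the stages of the fixpoint, whose hypothesis is that the two sets built so far are disjoint. That hypothesis is a property of a pair of sets, whereas $(\mathrm{Ind})$ needs a definable upper bound for each set. Claim~(d) says that such bounds can be found only where a separator can.

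\subsection{Related work}

Other accounts of the completeness theorem, such as those of Enqvist, Seifan and Venema~\cite{EnqvistSeifanVenema18} and of Afshari, Leigh and Men\'endez Turata~\cite{AfshariLeighMenendezTurata25}, also pass through disjunctive formulas or automata. Kloibhofer~\cite{Kloibhofer23} showed that a cyclic system which had been used to bypass them is incomplete. Our lower bound does not depend on any intermediate system.

Completeness for a logic does not imply completeness for its sublogics, as Schr\"oder and Venema~\cite{SchroderVenema18} point out. The positive results for sublogics in~\cite{SantocanaleVenema10,SchroderVenema18} concern flat fixpoint logics. Santocanale~\cite{Santocanale08} proved, without using Walukiewicz's theorem, that the MacNeille completion of a free modal $\mu$-algebra preserves the alternation-free operations. Appendix~\ref{app:sigma} is close to that work and uses its subset construction.

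The $\mu$-calculus has interpolation by D'Agostino and Hollenberg~\cite{DAgostinoHollenberg00}. They, and D'Agostino and Lenzi~\cite{DAgostinoLenzi06}, showed that bisimulation quantifiers applied to formulas of low alternation depth yield the whole calculus. The semantic part of Claim~(c) is a version of this fact. The stage induction behind Claim~(a) is the argument by which Kripke~\cite{Kripke75} shows that his minimal fixed point is consistent.

In first-order logic, Berardi and Tatsuta~\cite{BerardiTatsuta19} used a Henkin model to separate cyclic proofs from induction over a fixed signature of inductive predicates. We also use a Henkin model, but ours must interpret all fixpoints of an arbitrary fragment. In arithmetic, Das~\cite{Das20} showed that replacing cycles by induction costs one level of quantifier complexity. For $\Koz$ the cost in alternation depth turns out to be unbounded.

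\subsection{Contributions}

\paragraph{Every formula is needed.}
For every $\varphi$ we construct a valid formula $\theta_\varphi\in\Pi_2\cap\Var_4$. A fragment $\F\supseteq\F_0$ derives $\theta_\varphi$ if it contains $\varphi$, and only if it contains a formula equivalent to $\varphi$ (Theorem~\ref{thm:main}). For the second statement only the invariants need lie in $\F$. Hence a fragment $\F\supseteq\F_0$ for which $\Koz$ is complete has the expressive power of the full calculus.

\paragraph{A strict hierarchy of induction.}
For $n\ge2$, derivations within $\Lv_{n+1}$ prove more $\Pi_2$ formulas than derivations within $\Lv_n$, and no finite set of valid axioms makes the latter complete (Corollary~\ref{cor:hierarchy}). It follows that recorded contexts cannot interpret all refutations (Remark~\ref{rem:record}).

\paragraph{The threshold.}
Valid $\Sigma_2$ formulas need no additional alternation (Theorem~\ref{thm:sigma}). So $\Koz$ restricted to $\Lv_n$ is complete for $\Lv_n$ exactly when $n\le1$.

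\paragraph{Reading guide and sources.}
We quote the adequacy and positional determinacy of evaluation games, Beki\v c's principle, and the strictness of the alternation hierarchy. Walukiewicz's theorem is used only for the statement about additional axioms. Section~\ref{sec:test} proves Claims~(a)--(c). Section~\ref{sec:main} states Claim~(d) and derives the main results, and Section~\ref{sec:proof} proves Claim~(d). Appendix~\ref{app:sigma} treats $\Sigma_2$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax and evaluation games}\label{sec:games}

Formulas are in positive normal form:
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\Diamond\varphi\mid\Box\varphi\mid\mu x.\varphi\mid\nu x.\varphi,
\]
where bound variables are not negated. We identify formulas that differ only in the names of bound variables. The De Morgan dual of $\varphi$ is $\dual\varphi$, and $\alpha\to\beta$ abbreviates $\dual\alpha\lor\beta$. The substitution $\varphi[\psi/p]$ avoids capture and replaces $\neg p$ by $\dual\psi$. We write $\sem\varphi_V$ for the usual denotation in a Kripke frame under a valuation $V$. \emph{Almost all} means all but finitely many.

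A \emph{node} of $\varphi$ is an occurrence of a subformula. When speaking of nodes we assume that the bound variables are distinct from each other and from the free variables. The \emph{successors} of a node are its children, except that the successor of a bound variable is its binder. The \emph{value} of a node is its denotation when each variable bound above it is given the value of its binder.

The evaluation game has positions $(\psi,w)$, with $\psi$ a node and $w$ a world. Player $\exists$ moves at $\lor$ and $\Diamond$, player $\forall$ moves at $\land$ and $\Box$, and the move at a binder or bound variable is forced. A player who cannot move loses, and a literal is won by $\exists$ iff it is true. An infinite play eventually stays in the subtree of the outermost binder that it visits infinitely often; $\exists$ wins iff this is a $\nu$-binder.

\begin{theorem}[Adequacy {\cite{EmersonJutla91,ArnoldNiwinski01}}]\label{thm:adequacy}
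Player $\exists$ wins from $(\psi,w)$ iff $w$ belongs to the value of $\psi$. She has one positional strategy that wins from all these positions.
\end{theorem}

We also use \emph{Beki\v c's principle}~\cite{ArnoldNiwinski01,Santocanale08}: the least prefixed point of a finite system of monotone maps is obtained by eliminating the variables one at a time, provided that the unary least prefixed points involved exist.

\subsection{Alternation and fragments}

A binder \emph{depends} on an enclosing binder of $x$ if $x$ occurs free in it. Consider chains of binders, each depending on the previous one. The \emph{alternation depth} of a formula is one more than the largest number of changes between $\mu$ and $\nu$ along such a chain, or $0$ if there are no binders. We use the following classes.
\begin{itemize}
\item $\Lv_n$: the formulas of alternation depth at most $n$.
\item $\Sigma_1$: the formulas without $\nu$-binders.
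\item $\Sigma_2$: the formulas in which no $\mu$-binder depends on a $\nu$-binder.
\item $\Pi_2$: the formulas in which no $\nu$-binder depends on a $\mu$-binder.
\item $\Var_k$: the formulas that can be written with $k$ reusable names for bound variables, none of which occurs free.
\end{itemize}
Thus $\Sigma_2\cup\Pi_2\subseteq\Lv_2$, and $\Lv_1=\Sigma_2\cap\Pi_2$ is the alternation-free fragment.

\begin{theorem}[Strictness {\cite{Bradfield98,Arnold99}}]\label{thm:strict}
For every $n$, some formula of $\Lv_{n+1}$ is equivalent to no formula of $\Lv_n$.
\end{theorem}

\begin{definition}[Fragments]\label{def:fragment}
A \emph{fragment} is a set $\F$ of formulas such that:
\begin{description}
\item[(F1)] $\F$ contains all fixpoint-free formulas and is closed under $\dual$ and subformulas;
\item[(F2)] if $\varphi,\psi\in\F$, then $\varphi[\psi/p]\in\F$;
\item[(F3)] $\F$ is closed under replacing a node $\psi$ by $p$, by $p\land\psi$ or by $p\lor\psi$, where $p$ is a new variable.
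\end{description}
\end{definition}

Fragments are closed under the Boolean and modal connectives. None of the operations above lengthens a chain of dependent binders or needs a new name for a bound variable. So $\Lv_n$, $\Var_k$ and $\F_0:=\Lv_2\cap\Var_4$ are fragments.

\subsection{Kozen's axiomatisation}

The system $\Koz$ has the propositional tautologies, the axioms of $\mathsf K$ and $(\mathrm{Prefix})$ as schemata, and the rules of modus ponens, necessitation and $(\mathrm{Ind})$. There is no substitution rule. The principles for $\nu$ follow by duality. Our lower bounds apply equally to the sequent presentation of~\cite{Tamura26}, because they use only the soundness of the rules in one interpretation.

An \emph{$\F$-derivation} is a derivation all of whose formulas belong to $\F$. We write $\vdash_\F\varphi$ if $\varphi$ has one. By~(F2), this relation is closed under substitution of formulas of $\F$. The invariants of an $\F$-derivation belong to $\F$. We say that $\Koz$ is \emph{complete for} $\F$ if $\vdash_\F\varphi$ for every valid $\varphi\in\F$.

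\begin{lemma}[Lindenbaum algebras]\label{lem:lindenbaum}
The formulas of a fragment $\F$, modulo $\F$-derivable equivalence, form a modal algebra $\B_\F$. Every formula of $\F$ acts on $\B_\F$ by substitution, monotonically in its positive variables. For all values of the parameters, $\mu x.\varphi\in\F$ is the least prefixed point of $\varphi$ and hence a fixed point. The dual statement holds for $\nu$.
\end{lemma}

\begin{proof}
Replacement of equivalents and monotonicity are proved by induction on formulas. For $\mu x.\varphi$, put $\chi:=\mu x.\varphi(\beta,x)$. From $\varphi(\alpha,\chi)\to\varphi(\beta,\chi)$ we obtain $\mu x.\varphi(\alpha,x)\to\chi$ by $(\mathrm{Prefix})$ and $(\mathrm{Ind})$. Only Boolean and modal combinations of instances of subformulas are used, and these belong to $\F$. The remaining statements restate $(\mathrm{Prefix})$ and $(\mathrm{Ind})$.
\end{proof}

\section{Test formulas}\label{sec:test}

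\subsection{A disjointness statement}

Let $\alpha\land\beta$ be unsatisfiable and put $P:=\Free(\alpha)\cap\Free(\beta)$. A \emph{separator} of $\alpha$ and $\beta$ is a formula $\chi$ with $\Free(\chi)\subseteq P$, $\alpha\models\chi$ and $\beta\models\dual\chi$.

Take new variables $e,s_\alpha,s_\beta,x_0,x_1$ and put
\[
Q_\alpha:=(\Free(\alpha)\setminus P)\cup\{s_\alpha\},\qquad
Q_\beta:=(\Free(\beta)\setminus P)\cup\{s_\beta\},\qquad
Q:=Q_\alpha\cup Q_\beta.
\]
The formulas
\[
\delta_1:=(\alpha\land s_\alpha)\lor(\beta\land s_\beta),\qquad
\delta_0:=(\alpha\land\neg s_\alpha)\lor(\beta\land\neg s_\beta)
\]
are jointly unsatisfiable. We now arrange for each variable of $Q$ to be read from the outputs $x_0,x_1$ of an earlier stage, two steps away.

\begin{definition}[The formula $\theta(\alpha,\beta)$]\label{def:theta}
Let $\psi^\circ$ be the relativisation of $\psi$ to $\neg e$. It is given by $(\Diamond\psi)^\circ:=\Diamond(\neg e\land\psi^\circ)$ and $(\Box\psi)^\circ:=\Box(e\lor\psi^\circ)$, and commutes with all other constructs. For $q\in Q$ put
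\[
\mathsf E_q(x):=\Diamond(q\land\Box x),\qquad \mathsf A_q(x):=\Box(\neg q\lor\Diamond x).
\]
Let $\psi^\bullet$ be obtained from $\psi^\circ$ by replacing each literal $q$ by $\mathsf E_q(x_1)$ and each literal $\neg q$ by $\mathsf A_q(x_0)$, for $q\in Q$. Put $F_v(x_0,x_1):=\delta_v^\bullet$ for $v\in\{0,1\}$, and
\[
\tau_0:=\mu x_0.F_0\bigl(x_0,\mu x_1.F_1(x_0,x_1)\bigr),\qquad
\tau_1:=\mu x_1.F_1(\tau_0,x_1),\qquad
\theta(\alpha,\beta):=\dual(\tau_0\land\tau_1).
\]
\end{definition}

A fragment containing $\theta(\alpha,\beta)$ contains $\tau_0$ and $\tau_1$ by~(F1). It also contains $F_0$ and $F_1$, by (F1)--(F3).

\begin{lemma}[Validity; Claim (a)]\label{lem:valid}
The formula $\theta(\alpha,\beta)$ is valid.
\end{lemma}

\begin{proof}
Fix a model and interpret $x_0,x_1$ by disjoint sets. Then $\mathsf E_q(x_1)$ and $\mathsf A_q(x_0)$ denote disjoint sets. Form a second model by deleting the edges into $e$-worlds and interpreting each $q\in Q$ by $\mathsf E_q(x_1)$. By monotonicity, the denotation of $F_v$ in the first model is contained in that of $\delta_v$ in the second. Hence $(F_0,F_1)$ maps disjoint pairs to disjoint pairs. The union of an increasing chain of disjoint pairs is a disjoint pair, so the least fixpoint of $(F_0,F_1)$ is disjoint. By Beki\v c's principle this fixpoint is $(\tau_0,\tau_1)$.
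\end{proof}

\begin{lemma}[Derivations from separators; Claim (b)]\label{lem:upper}
Let $\F\supseteq\F_0$ be a fragment containing $\theta(\alpha,\beta)$. If $\vdash_\F\alpha\to\chi$ and $\vdash_\F\beta\to\dual\chi$ for a separator $\chi$, then $\vdash_\F\theta(\alpha,\beta)$.
\end{lemma}

\begin{proof}
By (F2) and (F3), $\F$ is closed under relativisation. Relativisation commutes with $\dual$ and with substitution for bound variables, and the relativised modalities obey the laws of $\mathsf K$. So $\vdash_\F\alpha^\circ\to\chi^\circ$ and $\vdash_\F\beta^\circ\to\dual\chi^\circ$. Put
\[
t:=\mu y.\bigl(\chi^\circ\land\mathsf E_{s_\alpha}(y)\bigr)\lor\bigl(\dual\chi^\circ\land\mathsf E_{s_\beta}(y)\bigr).
\]
This formula arises by substituting $\chi^\circ$ into a formula of $\F_0$, so $t\in\F$.

We have $\mathsf A_q(\dual t)=\dual\mathsf E_q(t)$. Hence $\alpha^\bullet(\dual t,t)$ is the result of substituting $\mathsf E_q(t)$ for each $q\in Q$ in $\alpha^\circ$, and likewise for $\beta$. This substitution does not change $\chi^\circ$. So in $\B_\F$,
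\begin{align*}
F_1(\dual t,t)&\le(\chi^\circ\land\mathsf E_{s_\alpha}(t))\lor(\dual\chi^\circ\land\mathsf E_{s_\beta}(t))=t,\\
F_0(\dual t,t)&\le(\chi^\circ\land\dual\mathsf E_{s_\alpha}(t))\lor(\dual\chi^\circ\land\dual\mathsf E_{s_\beta}(t))=\dual t.
\end{align*}
The first line gives $\mu x_1.F_1(\dual t,x_1)\le t$. The second then gives $\tau_0\le\dual t$, and therefore $\tau_1\le t$.
\end{proof}

\subsection{Strategy formulas}

We next describe a winning strategy for $\varphi$ by new variables. Programs are generated by
\[
\pi::=0\mid\ell?\mid\step\mid\pi+\pi\mid\pi;\pi\mid\pi^*,
\]
where $\ell$ is a literal or $\top$. They denote relations as in $\mathsf{PDL}$, with $0$ the empty relation and $\step$ the accessibility relation. Their boxes are abbreviations:
\begin{gather*}
[0]\chi:=\top,\qquad[\ell?]\chi:=\dual\ell\lor\chi,\qquad[\step]\chi:=\Box\chi,\\
[\pi+\rho]\chi:=[\pi]\chi\land[\rho]\chi,\qquad[\pi;\rho]\chi:=[\pi][\rho]\chi,\qquad[\pi^*]\chi:=\nu y.(\chi\land[\pi]y).
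\end{gather*}

\begin{definition}[Strategy formulas]\label{def:strategy}
Give each $\lor$-node and each $\Diamond$-node of $\varphi$ its own new \emph{strategy variable}. For every node $\psi$ and bound variable $x$ of $\varphi$, define a formula $G_\psi$ and a program $\pi^x_\psi$ by the following table. Here $q$ is the strategy variable of the node, and $\rho:=\pi^z_{\psi_1}$ in the last two rows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\toprule
$\psi$ & $G_\psi$ & $\pi^x_\psi$\\
\midrule
literal or constant $\ell$ & $\ell$ & $0$\\
bound variable $z$ & $\top$ & $\top?$ if $x=z$, otherwise $0$\\
$\psi_1\land\psi_2$ & $G_{\psi_1}\land G_{\psi_2}$ & $\pi^x_{\psi_1}+\pi^x_{\psi_2}$\\
$\psi_1\lor\psi_2$ & $[q?]G_{\psi_1}\land[\neg q?]G_{\psi_2}$ & $(q?;\pi^x_{\psi_1})+(\neg q?;\pi^x_{\psi_2})$\\
$\Box\psi_1$ & $\Box G_{\psi_1}$ & $\step;\pi^x_{\psi_1}$\\
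$\Diamond\psi_1$ & $\Diamond q\land\Box[q?]G_{\psi_1}$ & $\step;q?;\pi^x_{\psi_1}$\\
$\nu z.\psi_1$ & $[\rho^*]G_{\psi_1}$ & $0$ if $x=z$, otherwise $\rho^*;\pi^x_{\psi_1}$\\
$\mu z.\psi_1$ & $[\rho^*]G_{\psi_1}\land\mu y.[\rho]y$ & $0$ if $x=z$, otherwise $\rho^*;\pi^x_{\psi_1}$\\
\bottomrule
\end{tabular}
\end{center}
\end{definition}

\begin{lemma}[Strategy formulas; Claim (c)]\label{lem:strategy}
\leavevmode
\begin{enumerate}
\item $G_\varphi\in\Sigma_2\cap\Var_2$. Apart from strategy variables, its free variables are exactly those of $\varphi$.
\item If $\F\supseteq\F_0$ is a fragment containing $\varphi$, then $\vdash_\F G_\varphi\to\varphi$.
\item If $\varphi$ holds at the root of a tree model, then the strategy variables can be interpreted so that $G_\varphi$ holds there.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose that $\chi$ uses only the bound names $y,y'$ and that at most one of them is free in $\chi$. By induction on $\pi$, the same is true of $[\pi]\chi$, with no new free name among $y,y'$: at a star, bind a name that is not free in the argument. So $G_\varphi\in\Var_2$. The only $\mu$-binders are the formulas $\mu y.[\rho]y$, and they depend on no binder. Every literal of $\varphi$ occurs in $G_\varphi$.

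(2) Work in $\B_\F$. By induction on $\pi$ we have $[\pi]a\land[\pi]b\le[\pi](a\land b)$; for a star, the left side is a postfixed point of the map defining the right side. We show that for every node $\psi$ and all values $a_x$ of the bound variables,
\[
G_\psi\land\bigwedge_x[\pi^x_\psi]a_x\ \le\ \psi(\vec a).
\]
The Boolean and modal cases follow from the laws of $\mathsf K$. For a binder of $z$ with body $\psi_1$, put $K:=G_{\psi_1}\land\bigwedge_{x\ne z}[\pi^x_{\psi_1}]a_x$. The left side is below $[\rho^*]K$. The induction hypothesis says that $K\land[\rho]a\le\psi_1(a)$ for every value $a$ of $z$.

For $\nu z.\psi_1$ we have $[\rho^*]K=K\land[\rho][\rho^*]K\le\psi_1([\rho^*]K)$, and coinduction applies. For $m=\mu z.\psi_1$, put $I:=[\rho^*]K\to m$. Then
\[
[\rho]I\land[\rho^*]K\ \le\ K\land[\rho](I\land[\rho^*]K)\ \le\ K\land[\rho]m\ \le\ \psi_1(m)=m.
\]
So $[\rho]I\le I$, whence $\mu y.[\rho]y\le I$, as required.

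(3) Fix a positional strategy $\sigma$ as in Theorem~\ref{thm:adequacy}. Let the variable of a disjunction hold at the worlds where $\sigma$ chooses its left disjunct. Let the variable of a diamond hold at $w'$ iff, at that diamond, $\sigma$ moves from the parent of $w'$ to $w'$. Suppose that $(\psi,w)$ is winning and $\pi^x_\psi$ relates $w$ to $w'$. By induction on $\psi$, some play consistent with $\sigma$ leads from $(\psi,w)$ to an occurrence of $x$ at $w'$, without leaving the subtree of $\psi$.

A second induction shows that $G_\psi$ holds at $w$ whenever $(\psi,w)$ is winning. At a binder of $z$, the body is winning at every world reached by $\rho^*$. If the binder is $\mu z$, there is no infinite $\rho$-chain from $w$, since it would give a play consistent with $\sigma$ and lost by $\exists$. So $\mu y.[\rho]y$ holds at $w$. The other cases are immediate.
\end{proof}

\section{Interpolant extraction and incompleteness}\label{sec:main}

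\begin{theorem}[Interpolant extraction; Claim (d)]\label{thm:extraction}
Let $\alpha\land\beta$ be unsatisfiable and let $\F$ be a fragment containing $\theta(\alpha,\beta)$. If $\theta(\alpha,\beta)$ has a derivation in $\Koz$ whose invariants all belong to $\F$, then $\F$ contains a separator of $\alpha$ and $\beta$.
\end{theorem}

The proof is given in Section~\ref{sec:proof}, which uses nothing else from the present section.

\begin{theorem}[Every formula is needed]\label{thm:main}
From every formula $\varphi$ one can compute a valid formula $\theta_\varphi\in\Pi_2\cap\Var_4$ such that, for every fragment $\F\supseteq\F_0$:
\begin{enumerate}
\item if $\varphi\in\F$, then $\vdash_\F\theta_\varphi$;
\item if $\theta_\varphi$ has a derivation whose invariants all belong to $\F$, then $\varphi$ is equivalent to a formula of $\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha:=G_\varphi$ and $\beta:=G_{\dual\varphi}$, with disjoint sets of strategy variables. By Lemma~\ref{lem:strategy} and soundness, $P=\Free(\varphi)$, $\alpha\models\varphi$ and $\beta\models\dual\varphi$. So $\theta_\varphi:=\theta(\alpha,\beta)$ is defined, and it is valid by Lemma~\ref{lem:valid}. The formulas $\tau_0,\tau_1$ add only the $\mu$-variables $x_0,x_1$ to those of $\alpha$ and $\beta$, and the binders of $x_0,x_1$ depend on no $\nu$-binder. Hence $\tau_0\land\tau_1\in\Sigma_2\cap\Var_4$, and $\theta_\varphi\in\Pi_2\cap\Var_4\subseteq\F_0$.

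Statement~(1) follows from Lemmas~\ref{lem:strategy}(2) and~\ref{lem:upper}. For~(2), Theorem~\ref{thm:extraction} gives a separator $\chi\in\F$. It contains no strategy variable. By Lemma~\ref{lem:strategy}(3), applied to $\varphi$ and to $\dual\varphi$, the formulas $\chi$ and $\varphi$ agree at the root of every tree model. By invariance under unravelling they are equivalent.
\end{proof}

\begin{corollary}[Complete fragments]\label{cor:complete}
If $\Koz$ is complete for a fragment $\F\supseteq\F_0$, then every formula of the modal $\mu$-calculus is equivalent to a formula of $\F$.
\end{corollary}

\begin{proof}
Each $\theta_\varphi$ is a valid formula of $\F$, so Theorem~\ref{thm:main}(2) applies.
\end{proof}

The following result, proved in Appendix~\ref{app:sigma}, shows that $\Pi_2$ cannot be replaced by $\Sigma_2$ in Theorem~\ref{thm:main}.

\begin{theorem}[Valid $\Sigma_2$ formulas]\label{thm:sigma}
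If $\F\supseteq\Sigma_1$ is a fragment, then every valid formula of $\F\cap\Sigma_2$ has an $\F$-derivation.
\end{theorem}

\begin{corollary}[The induction hierarchy]\label{cor:hierarchy}
\leavevmode
\begin{enumerate}
\item For every $n\ge2$, some valid $\Pi_2$ formula has an $\Lv_{n+1}$-derivation but no derivation whose invariants all belong to $\Lv_n$.
\item $\Koz$ is complete for $\Lv_n$ if and only if $n\le1$.
\item Let $n\ge2$. If the substitution instances of finitely many valid formulas are added as axioms, some valid $\Pi_2$ formula still has no derivation within $\Lv_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Apply Theorem~\ref{thm:main} to the formula of Theorem~\ref{thm:strict}.

(2) The case $n=0$ is the completeness of $\mathsf K$. The case $n=1$ follows from Theorem~\ref{thm:sigma}, since $\Sigma_1\subseteq\Lv_1\subseteq\Sigma_2$. The other cases follow from~(1).

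(3) By Walukiewicz's theorem, the new axioms have $\Lv_N$-derivations for some $N\ge n$. So do all their instances in $\Lv_n$, by (F1) and (F2). Hence everything derivable within $\Lv_n$ from the new axioms has an $\Lv_N$-derivation. Now apply~(1) with $N$.
\end{proof}

\begin{remark}[Recorded contexts]\label{rem:record}
The translation of thin refutations in~\cite[Appendix~A]{Tamura26} builds its formulas from subformulas of the refuted formula. It uses Boolean combinations, substitution, and the insertion of previously built closed formulas as conjuncts of fixpoint bodies. By (F1)--(F3), these operations stay inside every fragment containing the refuted formula. Theorem~\ref{thm:main} therefore shows that no translation whose invariants are built in this way covers all refutations. This gives a negative answer, for such translations, to the question about conjunctive branching in~\cite[Section~8]{Tamura26}.

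The restriction to guarded formulas in~\cite{Tamura26} makes no difference. If $x$ is guarded in $\psi$, then every occurrence of $\chi$ in $[\pi^x_\psi]\chi$ lies under a box, by induction on $\psi$. So $\theta_\varphi$ is guarded whenever $\varphi$ is, and every formula is equivalent to a guarded one.
\end{remark}

\section{Proof of interpolant extraction}\label{sec:proof}

Throughout this section, $\alpha\land\beta$ is unsatisfiable and $\F$ is a fragment that contains $\theta:=\theta(\alpha,\beta)$ but no separator. Let $\F_P$ be the set of formulas of $\F$ whose free variables lie in $P$. We construct an interpretation in which $\Koz$ is sound for invariants from $\F$ and in which $\theta$ fails.

The model has infinitely many levels, each with two roots. By induction on levels, one root will belong to $\tau_0$ and the other to $\tau_1$. Fixpoints will be taken in an algebra of sets that cannot tell the two roots apart at high levels, so $\tau_0$ and $\tau_1$ will meet. The work lies in showing that this algebra has the fixpoints required by $\F$.

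\subsection{The layered model}

For each finite $\Phi\subseteq\F_P$, some pointed model of $\alpha$ and some pointed model of $\beta$ agree on $\Phi$. Otherwise the disjunction of the $\Phi$-types of the models of $\alpha$ would be a separator in $\F$. Choose such a pair for each initial segment of an enumeration of $\F_P$. By compactness of $2^{\F_P}$, we may pass to a subsequence along which the truth value of each formula of $\F_P$ is eventually constant.

For $j\in\mathbb N$, put $\gamma_j:=\alpha$ if $j$ is a square and $\gamma_j:=\beta$ otherwise. We speak of \emph{$\alpha$-levels} and \emph{$\beta$-levels}. There are infinitely many $\alpha$-levels, and there are arbitrarily long runs of $\beta$-levels. Let $(\mathbb M_j,w_j)$ be the model of $\gamma_j$ from the $j$-th pair. Then
\begin{equation}\label{eq:converge}
\text{for each $\chi\in\F_P$, the truth value of $\chi$ at $(\mathbb M_j,w_j)$ is the same for almost all $j$.}
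\end{equation}

\begin{construction}[The model $\mathbb S$]\label{con:model}
Level $j$ of $\mathbb S=(S,R,\lambda)$ contains two disjoint copies of $\mathbb M_j$, in which only the variables of $P$ keep their values; all other variables are false. Their worlds $(j,w,v)$, for $v\in\{0,1\}$, are the \emph{inner worlds}, and $r_j^v:=(j,w_j,v)$ are the \emph{roots}.

For $u=(j,w,v)$ and $q\in Q_{\gamma_j}$, the \emph{intended value} $\iota(u,q)\in\{0,1\}$ is $v$ if $q=s_{\gamma_j}$. Otherwise it is the truth value of $q$ at $w$ in $\mathbb M_j$.
\begin{itemize}
\item If $j\ge1$, every inner world $u$ of level $j$ receives, for each $q\in Q$, one new successor at which exactly $e$ and $q$ hold. This is its \emph{$q$-port}. If $q\in Q_{\gamma_j}$, the port is \emph{wired} and its only successor is $r_{j-1}^{\iota(u,q)}$. Otherwise the port is \emph{idle} and has no successor.
\item Level $0$ has no ports. If $u$ is an inner world of level $0$, $q\in Q_\alpha$ and $\iota(u,q)=1$, then $u$ receives a new dead-end successor at which exactly $e$ and $q$ hold.
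\end{itemize}
The new successors of $u$ belong to the level of $u$.
\end{construction}

\subsection{Admissible sets and the limit semantics}

\begin{definition}[Admissible sets]
A set $X\subseteq S$ is \emph{admissible} if there are $\chi\in\F_P$ and $Q'\subseteq Q$ such that, for almost all $j$:
\begin{enumerate}[(i)]
\item an inner world $(j,w,v)$ belongs to $X$ iff $\mathbb M_j,w\models\chi$;
\item a $q$-port of level $j$ belongs to $X$ iff $q\in Q'$.
\end{enumerate}
We say that $(\chi,Q')$ \emph{describes} $X$. The Boolean algebra of admissible sets is denoted by $\A$. A valuation is admissible if all its values are.
\end{definition}

The valuation $\lambda$ is admissible. Fix a non-principal ultrafilter on the set of roots. For $X\subseteq S$, put $\lim X:=1$ if the set of roots in $X$ belongs to it, and $\lim X:=0$ otherwise. By~\eqref{eq:converge}, an admissible set $X$ contains almost all roots if $\lim X=1$, and only finitely many otherwise.

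We let an idle port read this limit. Put
\[
\Diamond^\infty X:=R^{-1}[X]\cup\{t\mid t\text{ is an idle port and }\lim X=1\},
\]
and let $\Box^\infty$ be the dual operator. Since $\lim$ is a Boolean homomorphism, $\Diamond^\infty$ preserves finite unions, and an idle port belongs to $\Box^\infty X$ iff $\lim X=1$.

Both operators preserve $\A$. Indeed, let $(\chi,Q')$ describe $X$. On inner worlds, $\Diamond^\infty X$ is described by $\Diamond\chi$ if $Q'=\emptyset$ and by $\top$ otherwise. At all high levels, a port belongs to $\Diamond^\infty X$ iff $\lim X=1$.

\begin{definition}[Limit semantics]
For any formula $\varphi$ and any valuation $V$ in $\mathcal P(S)$, define $\|\varphi\|_V\subseteq S$ by the usual Boolean clauses, the operators $\Diamond^\infty$ and $\Box^\infty$, and
\[
\|\mu x.\psi\|_V:=\bigcap\{a\in\A\mid\|\psi\|_{V[x\mapsto a]}\subseteq a\},\qquad
\|\nu x.\psi\|_V:=\bigcup\{a\in\A\mid a\subseteq\|\psi\|_{V[x\mapsto a]}\}.
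\]
\end{definition}

\begin{lemma}[Soundness]\label{lem:sound}
If $\|\chi\|_\lambda\in\A$ for every invariant $\chi$ of a derivation of $\varphi$, then $\|\varphi\|_\lambda=S$.
\end{lemma}

\begin{proof}
By induction on formulas, the limit semantics is monotone in positive variables, interprets $\dual$ as complement, and satisfies the substitution lemma. The axioms and rules of $\mathsf K$ are sound because $\Diamond^\infty$ is normal. For $(\mathrm{Prefix})$, the set $m=\|\mu x.\psi\|_\lambda$ is an intersection of prefixed points $a$, and $\|\psi\|_{\lambda[x\mapsto m]}\subseteq\|\psi\|_{\lambda[x\mapsto a]}\subseteq a$ for each of them. For $(\mathrm{Ind})$, the value of the invariant is one of these prefixed points.
\end{proof}

It remains to show that formulas of $\F$ have admissible values. We do this by comparing the limit semantics with ordinary games.

\subsection{Boundary conditions}

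Let $O(\varphi)$ be the finite set of modal nodes of $\varphi$. A \emph{boundary condition} for $\varphi$ is a partial map $b$ from ports to subsets of $O(\varphi)$, defined at least on all idle ports. We write $\sem\varphi^b_V$ for the ordinary denotation in $\mathbb S$, with fixpoints taken in $\mathcal P(S)$, modified in one respect: at a port $t$ in the domain of $b$, a modal node $o$ holds iff $o\in b(t)$. In the evaluation game, the positions $(o,t)$ become terminal.

This is the ordinary semantics of a formula with additional variables, so Theorem~\ref{thm:adequacy} applies. The values of all nodes are monotone in $b$, for a fixed domain, and in the positive variables of $\varphi$. We use two special kinds of boundary condition.
\begin{itemize}
\item A set $c\subseteq O(\varphi)$ also denotes the condition that has value $c$ at all idle ports and is undefined elsewhere.
\item For $c,c'\subseteq O(\varphi)$, the total condition $\langle c,c'\rangle$ has value $c$ at the $q$-ports with $q\in Q_\alpha$, and value $c'$ at those with $q\in Q_\beta$.
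\end{itemize}

The \emph{profile} $\pr^b_{\varphi,V}(r)$ of a root $r$ is the set of modal nodes whose argument holds at $r$ under $b$. The \emph{input} at a port $t$ is the set of modal nodes that hold at $t$. It equals $b(t)$ if this is defined, and otherwise it is the profile of the successor of $t$. We omit $\varphi$ and $V$ when they are fixed.

\begin{lemma}[Locality]\label{lem:local}
Fix $\varphi$, $V$ and a level $j$. Suppose that at every port of level $j$ the input under $b$ is contained in the input under $b'$. Then every node that holds at a world of level $j$ under $b$ also holds there under $b'$.
\end{lemma}

\begin{proof}
In the game for $b'$, player $\exists$ follows her winning strategy for $b$ until the play reaches a position $(o,t)$ with $o$ modal and $t$ a port. Until then the play stays in level $j$ and the two games agree. Such a position is winning for her under $b$, hence under $b'$ by hypothesis, and she switches to a strategy that wins from it.
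\end{proof}

\begin{lemma}[Uniform boundaries]\label{lem:uniform}
Let $\varphi\in\F$ and let $V$ be admissible. Under every condition $\langle c,c'\rangle$, the values of all nodes of $\varphi$ are admissible. Consequently there is a monotone map $g:\mathcal P(O(\varphi))^2\to\mathcal P(O(\varphi))$ such that, for almost all $j$,
\begin{equation}\label{eq:transfer}
\pr^{\langle c,c'\rangle}(r_j^v)=g(c,c')\qquad\text{for all }c,c'\text{ and }v.
\end{equation}
\end{lemma}

\begin{proof}
Each node is a formula of $\F$, evaluated with the values of the binders above it. By induction from the root downwards, it therefore suffices to show that $\sem\varphi^{\langle c,c'\rangle}_V$ is admissible.

Consider levels so high that the descriptions of $V(p)$, for $p\in\Free(\varphi)$, are in force. A play that starts at a port never leaves it. So the set of nodes that hold at a $q$-port depends only on $q$, which gives~(ii). Obtain $\varphi'$ from $\varphi$ as follows.
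\begin{itemize}
\item Replace a node $\Diamond\psi$ by $\top$ if $\psi$ holds at the $q$-ports for some $q$.
\item Replace a node $\Box\psi$ by $\bot$ if $\psi$ fails at the $q$-ports for some $q$.
\item For each free variable $p$, substitute the formula describing $V(p)$.
\end{itemize}
Then $\varphi'\in\F_P$ by (F2) and (F3). Every inner world has a $q$-port for each $q$. At a replaced modal node, its owner therefore wins by moving to a port; at any other modal node, the owner loses by doing so. Hence $\varphi$ holds at $(j,w,v)$ iff $\mathbb M_j,w\models\varphi'$, which gives~(i).

The last statement follows from~\eqref{eq:converge}, since there are finitely many nodes and pairs $(c,c')$.
\end{proof}

The next lemma is the reason for the pattern of $\alpha$-levels and $\beta$-levels. If the profiles under $c$ are eventually contained in $c$, their lower limit $d$ can be imposed on all high levels.

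\begin{lemma}[Trapping]\label{lem:trap}
Let $\varphi\in\F$, let $V$ be admissible, and let $c\subseteq O(\varphi)$ satisfy $\pr^c(r)\subseteq c$ for almost all roots $r$. Put
\[
d:=\{o\in O(\varphi)\mid o\in\pr^c(r)\text{ for almost all roots }r\}.
\]
There is a level $J$ with the following properties. Let $b$ have value $d$ at all idle ports and at all ports of level greater than $J$, and be undefined elsewhere. Then:
\begin{enumerate}
\item $\sem\varphi^b_V$ is admissible and is contained in $\sem\varphi^c_V$;
\item $\pr^b(r_j^v)\subseteq d$ for all $j\ge J$ and $v\in\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $J_0\ge1$ such that~\eqref{eq:transfer} and $d\subseteq\pr^c(r_j^v)\subseteq c$ hold for all $j\ge J_0$. Put
\[
z_j:=\pr^c(r_j^0)\cap\pr^c(r_j^1),\qquad y_j:=\pr^d(r_j^0)\cup\pr^d(r_j^1).
\]
For $j\ge J_0$ we have $d\subseteq z_j\subseteq c$. Since $d\subseteq c$, we also have $y_j\subseteq c$.

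At an $\alpha$-level, the $Q_\alpha$-ports are wired and the $Q_\beta$-ports are idle; at a $\beta$-level it is the other way round. Lemma~\ref{lem:local} therefore gives, for $j>J_0$,
\begin{align}
g(d,c)&\subseteq z_j&&\text{if $j$ is an $\alpha$-level},\label{eq:alpha}\\
g(d,z_{j-1})&\subseteq z_j&&\text{if $j$ is a $\beta$-level},\label{eq:beta}\\
y_j&\subseteq g(d,y_{j-1})&&\text{if $j$ is a $\beta$-level}.\label{eq:beta-upper}
\end{align}
In~\eqref{eq:beta} we have used that the idle input $c$ contains $d$. By~\eqref{eq:alpha} and~\eqref{eq:beta}, $g(d,d)\subseteq z_j$ for all $j>J_0$. Hence
\begin{equation}\label{eq:prefixed}
g(d,d)\subseteq d.
\end{equation}

Put $h_0:=c$ and $h_{k+1}:=g(d,h_k)$. By~\eqref{eq:alpha}, $h_1\subseteq c$. So the sequence decreases and reaches a value $h=h_K$ with $g(d,h)=h$. At an $\alpha$-level $j>J_0$ we have $h\subseteq g(d,c)\subseteq z_j$. By~\eqref{eq:beta}, the inclusion $h\subseteq z_j$ persists through the following $\beta$-levels. It thus holds for almost all $j$, and so $h\subseteq d$.

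Choose $J\ge J_0+K$ such that $J-K+1,\dots,J$ are $\beta$-levels. Since $y_{J-K}\subseteq h_0$, repeated use of~\eqref{eq:beta-upper} gives
\begin{equation}\label{eq:trapped}
y_J\subseteq h_K\subseteq d.
\end{equation}

No play moves to a higher level. So at levels up to $J$, the values under $b$ are those under $d$. At levels above $J$, they are those under $\langle d,d\rangle$. Statement~(2) now follows from~\eqref{eq:trapped} for $j=J$ and from~\eqref{eq:prefixed} for $j>J$. The set $\sem\varphi^b_V$ is admissible by Lemma~\ref{lem:uniform}. It is contained in $\sem\varphi^c_V$ at levels up to $J$ because $d\subseteq c$. At levels above $J$ the inclusion follows from Lemma~\ref{lem:local}, because all inputs under $c$ there contain $d$.
\end{proof}

\subsection{Closure under fixpoints}

Values of nodes in the limit semantics are defined as in Section~\ref{sec:games}. The \emph{limit profile} $c(\varphi,V)$ is the set of modal nodes of $\varphi$ whose argument has, in the limit semantics, a value $X$ with $\lim X=1$. It is monotone in the positive variables of $\varphi$.

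\begin{proposition}[Closure]\label{prop:closure}
Let $\varphi\in\F$, let $V$ be admissible, and put $c:=c(\varphi,V)$. Every node of $\varphi$ has the same value in the limit semantics as under the boundary condition $c$, and this value is admissible. In particular,
\begin{equation}\label{eq:stable}
\pr^c_{\varphi,V}(r)=c\qquad\text{for almost all roots }r.
\end{equation}
\end{proposition}

\begin{proof}
Equation~\eqref{eq:stable} follows from the first statement and~\eqref{eq:converge}. We prove the first statement by induction on the size of $\varphi$, for all $V$. The literal and Boolean cases are immediate. The modal cases follow from the definition of $\Diamond^\infty$ and $\Box^\infty$ and the fact that they preserve $\A$. Passing from $\varphi$ to $\dual\varphi$ complements the limit profile and the values of nodes in both semantics. So it suffices to treat $\varphi=\mu x.\psi$. Note that $O(\varphi)=O(\psi)$.

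For $a\subseteq S$ write $V_a:=V[x\mapsto a]$ and $c_a:=c(\psi,V_a)$. Put
\[
\Pre:=\{a\in\A\mid\|\psi\|_{V_a}\subseteq a\}.
\]
This set contains $S$ and is closed under finite intersections. The map $a\mapsto c_a$ is monotone and has finitely many values. Hence there is $a^*\in\Pre$ such that $c^*:=c_{a^*}$ is contained in $c_a$ for all $a\in\Pre$. Put
\[
m:=\sem{\varphi}^{c^*}_V.
\]
We show that $m$ is the least element of $\Pre$.

\smallskip\noindent\emph{Step 1: $m$ is a lower bound.} For $a\in\Pre$, the induction hypothesis gives
\[
\sem\psi^{c^*}_{V_a}\subseteq\sem\psi^{c_a}_{V_a}=\|\psi\|_{V_a}\subseteq a.
\]
Hence $m\subseteq a$.

\smallskip\noindent\emph{Step 2: an admissible candidate.} By $m\subseteq a^*$ and~\eqref{eq:stable} for $\psi$, almost all roots $r$ satisfy
\[
\pr^{c^*}_{\varphi,V}(r)=\pr^{c^*}_{\psi,V_m}(r)\subseteq\pr^{c^*}_{\psi,V_{a^*}}(r)=c^*.
\]
Apply Lemma~\ref{lem:trap} to $\varphi$, $V$ and $c^*$, obtaining $d$, $J$ and $b$. The set $a:=\sem\varphi^b_V$ is admissible, and $a\subseteq m\subseteq a^*$.

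\smallskip\noindent\emph{Step 3: $c_a\subseteq d$.} From $a\subseteq a^*$ we get $c_a\subseteq c^*$. By~\eqref{eq:stable} for $\psi$ and $V_a$, almost all roots $r$ satisfy
\[
c_a=\pr^{c_a}_{\psi,V_a}(r)\subseteq\pr^{c^*}_{\psi,V_m}(r)=\pr^{c^*}_{\varphi,V}(r).
\]
By the definition of $d$, this gives $c_a\subseteq d$.

\smallskip\noindent\emph{Step 4: $a\in\Pre$.} We compare the conditions $d$ and $b$ for the formula $\psi$ and the valuation $V_a$. Since $a=\sem\varphi^b_V$, we have $\sem\psi^b_{V_a}=a$ and $\pr^b_{\psi,V_a}=\pr^b_{\varphi,V}$. We claim that every node that holds at a world under $d$ also holds there under $b$.

The proof is by induction on the level $j$, using Lemma~\ref{lem:local}. Level $0$ has no ports, and at an idle port both inputs are $d$. Let $t$ be a wired port of level $j$ with successor $r$. Its input under $d$ is $\pr^d(r)$, which is contained in $\pr^b(r)$ by the hypothesis for level $j-1$. If $j\le J$, then $\pr^b(r)$ is the input under $b$. If $j>J$, then $\pr^b(r)\subseteq d=b(t)$ by Lemma~\ref{lem:trap}(2). This proves the claim. With Step~3,
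\[
\|\psi\|_{V_a}=\sem\psi^{c_a}_{V_a}\subseteq\sem\psi^d_{V_a}\subseteq\sem\psi^b_{V_a}=a.
\]

\smallskip
By Steps~1, 2 and~4, $a=m$ is the least element of $\Pre$. So $\|\varphi\|_V=m$ is admissible. Moreover $c^*\subseteq c_m\subseteq c^*$, and therefore $c(\varphi,V)=c_m=c^*$. This proves the statement for the root node. For the other nodes it is the induction hypothesis for $\psi$ and $V_m$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:extraction}]
Suppose that $\F$ contains no separator, so that the constructions above apply. By Proposition~\ref{prop:closure} and Lemma~\ref{lem:sound}, every formula derivable with invariants in $\F$ has value $S$ under $\lambda$. We show that $\theta$ does not.

Put $a_v:=\|\tau_v\|_\lambda$ and $V:=\lambda[x_0\mapsto a_0,x_1\mapsto a_1]$. Since $\tau_0,\tau_1\in\F$, this valuation is admissible. The soundness of $(\mathrm{Prefix})$ and the substitution lemma give $\|F_v\|_V\subseteq a_v$. Since $F_v\in\F$, Proposition~\ref{prop:closure} gives sets $c_v$ with
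\[
\sem{F_v}^{c_v}_V\subseteq a_v\qquad(v=0,1).
\]

We prove by induction on $j$ that $r_j^v\in a_v$ for both $v$. Interpret the variables of $Q_{\gamma_j}$ by their intended values in the $v$-th copy of $\mathbb M_j$. The disjunct of $\delta_v$ containing $\gamma_j$ then holds at $r_j^v$. In the game for $F_v$ under $c_v$, player $\exists$ chooses the corresponding disjunct and copies a winning strategy for it. If $\forall$ leaves the inner worlds at a relativised box, she wins by choosing $e$.

The only other case to check is that the play reaches, at an inner world $u$, the translation of a literal $q$ or $\neg q$, with $q\in Q_{\gamma_j}$, that is true under the intended values.
\begin{itemize}
\item Let $\iota(u,q)=1$. If $j=0$, then $u$ has a dead-end successor satisfying $q$. If $j\ge1$, its $q$-port is wired to $r_{j-1}^1\in a_1$. In both cases $\mathsf E_q(x_1)$ holds at $u$.
\item Let $\iota(u,q)=0$. If $j=0$, no successor of $u$ satisfies $q$. If $j\ge1$, the only such successor is wired to $r_{j-1}^0\in a_0$. In both cases $\mathsf A_q(x_0)$ holds at $u$.
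\end{itemize}
No modal node is evaluated at an idle port, so the value of $c_v$ plays no role. Hence $r_j^v\in a_v$.

Thus $a_0$ and $a_1$ each contain infinitely many roots. Being admissible, each contains almost all roots. So $a_0\cap a_1\neq\emptyset$, and $\|\theta\|_\lambda\ne S$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Theorem~\ref{thm:main} constrains every completeness proof for $\Koz$. Such a proof need not use disjunctive formulas, but it must construct invariants from which interpolants can be defined, and their alternation depth is unbounded already on $\Pi_2$ inputs. Two questions are not settled here.
\begin{enumerate}
\item \emph{A converse.} Is $\Koz$ complete for every fragment $\F\supseteq\F_0$ that has full expressive power? Theorem~\ref{thm:main}(1) assumes that $\varphi$ itself belongs to $\F$, and an equivalent formula need not be provably equivalent within $\F$.
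\item \emph{The restricted theories.} For $n\ge2$, is the set of formulas with an $\Lv_n$-derivation decidable?
\end{enumerate}

\appendix
\section{Derivations of valid \texorpdfstring{$\Sigma_2$}{Sigma-2} formulas}\label{app:sigma}

We prove Theorem~\ref{thm:sigma}. The argument combines the subset construction for least fixpoints~\cite{ArnoldNiwinski01,Santocanale08,SantocanaleVenema10} with the breakpoint method of Miyano and Hayashi~\cite{MiyanoHayashi84}, which also underlies the focus system of Marti and Venema~\cite{MartiVenema21}. No guardedness is assumed.

Let $\F\supseteq\Sigma_1$ be a fragment, and let $\xi\in\F\cap\Pi_2$ be different from $\bot$ in $\B:=\B_\F$. It suffices to show that $\xi$ is satisfiable.

\subsection{The subset system}

Write $|\psi|\in\B$ for the value of a node $\psi$ of $\xi$. Let $N$ consist of the $\mu$-binders and the nodes in which some $\mu$-variable of $\xi$ is free. Since $\xi\in\Pi_2$, no $\nu$-binder belongs to $N$. The argument of a modal node of $N$ belongs to $N$.

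An infinite play lost by $\exists$ eventually stays in $N$. Indeed, the outermost binder visited infinitely often is a $\mu$-binder. Any other node $\psi$ visited infinitely often lies below it, and the play leaves the subtree of $\psi$ infinitely often through some free variable of $\psi$. The binder of that variable lies above $\psi$ and is visited infinitely often. By induction on depth it belongs to $N$, so it is a $\mu$-binder, and hence $\psi\in N$.

A \emph{base} is a set $B$ of nodes each of which is modal or outside $N$. Its \emph{closure} $\overline B$ is generated in stages from $B$: a non-modal node of $N$ is added once one of its successors is present, or both if it is a conjunction. Put $B_\Box:=\{\psi\mid\Box\psi\in B\cap N\}$ and $B_\Diamond:=\{\psi\mid\Diamond\psi\in B\cap N\}$. For a family $\vec y=(y_D)_{D\subseteq N}$ in $\B$, define
\[
t_B(\vec y):=\bigwedge_{\psi\in B\setminus N}|\psi|\ \land\ \Box y_{B_\Box}\ \land\bigwedge_{\psi\in B_\Diamond}\Diamond y_{B_\Box\cup\{\psi\}},
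\]
\[
T_\emptyset(\vec y):=\top,\qquad
T_D(\vec y):=\bigvee\{t_B(\vec y)\mid D\subseteq\overline B\}\quad(D\neq\emptyset).
\]
Since $\Sigma_1\subseteq\F$, Beki\v c's principle gives a least prefixed point of $T$ in $\B$. From now on $\vec y$ denotes it. Put $m_D:=\bigwedge_{\psi\in D}|\psi|$.

\begin{lemma}[Subset lemma]\label{lem:subset}
For every base $B$ and $\psi\in\overline B$ we have $t_B(\vec m)\le|\psi|$. Moreover $\vec y=\vec m$.
\end{lemma}

\begin{proof}
The first statement follows by induction on the stages of $\overline B$. It shows that $\vec m$ is a prefixed point, so $\vec y\le\vec m$.

\emph{Conjunctions.} Put $a_D:=\bigwedge_{E\subseteq N}(y_E\to y_{D\cup E})$. Then $a_\emptyset=\top$, $\vec a\le\vec y$ and $a_D\land y_E\le y_{D\cup E}$. By the laws of $\mathsf K$,
\begin{equation}\label{eq:product}
t_B(\vec a)\land t_C(\vec y)\le t_{B\cup C}(\vec y)\qquad\text{for all bases }B,C.
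\end{equation}
For non-empty $D$ and $E$ this gives $T_D(\vec a)\land y_E=T_D(\vec a)\land T_E(\vec y)\le y_{D\cup E}$. For $E=\emptyset$ the same bound holds because $\vec a\le\vec y$. So $\vec a$ is a prefixed point, and $\vec a=\vec y$. In particular $y_D\land y_E\le y_{D\cup E}$. It remains to show that $|\psi|\le y_{\{\psi\}}$ for $\psi\in N$.

\emph{Single nodes.} For every node put $k_\psi:=\bigvee\{t_B(\vec y)\mid\psi\in\overline B\}$. For $\psi\in N$ this is $y_{\{\psi\}}$. For $\psi\notin N$, the base $\{\psi\}$ shows that $|\psi|\le k_\psi$.

For $\psi\in N$, the connective of $\psi$ applied to the $k$-values of its successors gives an element below $k_\psi$; binders and variables count as the identity. For a conjunction this follows from~\eqref{eq:product} with $\vec a=\vec y$. For a modal node, use the base $\{\psi\}$. The other cases follow from the definition of $\overline B$.

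Let $\psi^k$ be the value of $\psi$ when each free $\mu$-variable is given the $k$-value of its binder and each free $\nu$-variable keeps its value. We have $\psi^k\le k_\psi$ by structural induction. Outside $N$ this holds because $\psi^k=|\psi|$. Inside $N$ it follows from the previous paragraph, using $(\mathrm{Ind})$ at binders. Finally, induction from the root downwards and monotonicity give $|\psi|\le\psi^k\le k_\psi$.
\end{proof}

\subsection{The model}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
Let $\B_0$ be the finite Boolean subalgebra of $\B$ generated by the values $|\psi|$. For $a\in\B$, let $\lceil a\rceil$ be the least element of $\B_0$ above $a$. Put $Y^0_\emptyset:=\top$, $Y^0_D:=\bot$ for $D\ne\emptyset$, and $Y^{i+1}_D:=\lceil T_D(\vec Y^i)\rceil$. This sequence increases, stays below $\vec m$, and stabilises at a prefixed point of $T$. By Lemma~\ref{lem:subset}, its limit is $\vec m$.

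For an atom $A$ of $\B_0$, put $N_A:=\{\psi\in N\mid A\le|\psi|\}$. For every $D\subseteq N_A$ there are therefore $i$ and a base $B$ with
\[
D\subseteq\overline B\qquad\text{and}\qquad A\land t_B(\vec Y^i)\ne\bot.
\]
Call the least such $i$ the \emph{rank} of $(A,D)$, and fix a corresponding base $B(A,D)$. By Lemma~\ref{lem:subset}, $A\le|\psi|$ for all $\psi$ in the closure of this base. If $D\neq\emptyset$ and $A\le Y^i_D$, then the rank of $(A,D)$ is less than $i$.

\emph{Worlds.} The worlds are the pairs $(A,D)$ with $D\subseteq N_A$. A variable $p$ holds at $(A,D)$ iff $A\le p$. Put $D^+:=D$ if $D\ne\emptyset$, and $D^+:=N_A$ otherwise. Let $i$ and $B$ be the rank and base of $(A,D^+)$.

For each node $\Diamond\psi$ with $A\le|\Diamond\psi|$, put $E:=B_\Box\cup\{\psi\}$ if $\psi\in B_\Diamond$, and $E:=B_\Box$ otherwise. Then
\[
\bot\ \ne\ A\land t_B(\vec Y^i)\ \le\ \Diamond\Bigl(Y^i_E\land|\psi|\land\bigwedge\{|\chi|\mid\Box\chi\text{ a node with }A\le|\Box\chi|\}\Bigr).
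\]
Choose an atom $A'$ below the argument of this diamond, and make $(A',E)$ a successor of $(A,D)$. It is a world because $Y^i_E\le m_E$. There are no other successors.

\emph{Strategy.} Start at a world $(A,\emptyset)$ with $A\le|\xi|$. Player $\exists$ maintains $A\le|\psi|$ at each position $(\psi,(A,D))$. At a diamond she moves to the successor chosen for it. At a disjunction $\psi$, let $B:=B(A,D^+)$ and $C:=B(A,N_A)$.
\begin{itemize}
\item If $\psi\in N\cap\overline B$, she chooses a disjunct that entered $\overline B$ at an earlier stage.
\item If $\psi\in N\setminus\overline B$, she chooses a disjunct that entered $\overline C$ at an earlier stage.
\item Otherwise she chooses any disjunct whose value is above $A$.
\end{itemize}
She wins every finite play. Suppose that an infinite play stays in $N$ from some point on, and consider it from that point. Between modal moves, the stage in $\overline C$ decreases until $\overline B$ is reached, and then the stage in $\overline B$ decreases. So there are infinitely many modal moves.

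If the current node is in $\overline B$, the next modal node is in $B\cap N$. The following position $(\psi,(A',E))$ then has $\psi\in E$, so $E\ne\emptyset$ and $\psi$ lies in the closure of the base of the new world. Hence, once the node is in $\overline B$, all later worlds have a non-empty second component. At a world with an empty second component, the node is in $N_A\subseteq\overline B$. In either case the second components are eventually non-empty. From then on the rank decreases at every modal move, which is impossible.

So no infinite play eventually stays in $N$, and $\exists$ wins. Thus $\xi$ is satisfiable.
\end{proof}

\end{document}
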